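# WHEN REACHABILITY IS ENOUGH: UNIVERSAL AND FLAT LINEAR CLASSES IN FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional flow matching (CFM) can select a wrong generator from a class containing a correct one. Which classes are safe? We study classes whose velocity ranges, freely at each time, over a linear space of smooth Lipschitz fields. Such a class is *calibrated* if, for reachable targets and fields of bounded regularity, squared endpoint Wasserstein error is at most a constant times the population risk in excess of the best in the class. We prove that calibration holds for all smooth positive sources and all paths, with Gaussian-bounded densities, in exactly two cases. Either the space approximates every gradient field, or it consists of gradient fields and is closed, up to approximation, under composition with its own flows. The second case allows misspecification: matrix-function flows are calibrated although they need not approximate the regression target. We then fix a standard Gaussian source and independent straight-line paths. For closed spaces with biases, a skip connection, and input shifts and rescalings, calibration holds exactly when the space splits into independent universal blocks and a suitable affine block. Two exact formulas describe what the remaining spaces get wrong.

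## 1 INTRODUCTION

Error bounds for flow matching usually charge for the part of the velocity that the model cannot represent. This can look wasteful when the model already contains an exact generator of the data.

The charge is sometimes real. Anonymous (2026) constructs classes in which CFM (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023) excludes every correct generator, even after positive reweighting. That work also observes that a class admitting all gradient variations escapes the problem. It leaves open what happens between these cases.

We ask for which classes the approximation term can be deleted whenever the target is reachable.

By a *linear class* we mean a linear space of fields from which the velocity is chosen separately at each time. Examples include fixed features with time-dependent coefficients, and local, causal or equivariant architectures at unlimited width. All statements concern population risks and exact ODE sampling.

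We prove three results:

1. **A dichotomy for linear classes.** The approximation term can be deleted for every source and path allowed in Section 2 exactly when the space is *universal* or *flat* (Theorem 1). Matrix functions are flat, yet under the standard Gaussian protocol they are misspecified for every non-affine teacher map (Proposition 2).
2. **Exact errors under the standard protocol.** For scale-invariant spaces with a skip connection, we compute the first-order endpoint error near the Gaussian (Theorem 3). With affine layers and a Gaussian target, generated entropy exceeds target entropy by exactly a weighted approximation error (Theorem 4).
3. **A classification for that protocol.** With affine layers, the term can be deleted only if it already vanishes on all reachable targets. We list the spaces for which it does (Theorem 5). A connected nonlinear architecture is on the list only if it is universal.

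**Velocity approximation and selection.** Existing stability bounds use the total velocity error (Albergo & Vanden-Eijnden, 2023; Benton et al., 2023). Dogariu & Bruna (2026) show that easily generated targets can have scores that shallow networks approximate inefficiently. Montanari & Vu (2025) obtain sampling failures from computational gaps. These results give sufficient conditions or particular hard targets, whereas we characterize classes. Our criterion is a generative analogue of realizable $H$-consistency in classification (Long & Servedio, 2013; Awasthi et al., 2022).

## 2 REMOVING THE APPROXIMATION TERM

A field on $\mathbb R^d$ is *admissible* if it is smooth and each derivative of positive order is bounded. Fix a linear space $V$ of admissible fields. The class $\mathcal V$ consists of Borel fields $v(t,x)$ with $v_t\in V$, such that $v_t(0)$ and each spatial derivative of positive order are bounded uniformly in $t\in[0,1]$. Put

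$$\|v\|=\sup_t\big(|v_t(0)|+\|Dv_t\|_\infty+\|D^2v_t\|_\infty\big).$$

Concatenation and time reversal make the time-one maps of $\mathcal V$ a group $\mathcal G$. We write $e^{sF}$ for the flow of an autonomous field $F$, and set

$$T^*F=(DT)^{-1}F\circ T,\qquad T_*=(T^{-1})^*,\qquad \mathfrak g=\operatorname{span}\{T^*F:T\in\mathcal G,\ F\in V\}.$$

**Sources and paths.** Let $\gamma_\sigma=N(0,\sigma^2I)$ and $\gamma=\gamma_1$. A density is *Gaussian-bounded* if it is at most a multiple of some $\gamma_\sigma$. A *source* $p_0$ is a smooth positive Gaussian-bounded density. Write $q^v$ for the endpoint law of $v$ started from $p_0$. A target is *reachable* if it equals $q^w$ for some teacher $w\in\mathcal V$.

A *path* is a random absolutely continuous curve $X_t\sim p_t$ with $\mathbb E\int|\dot X_t|^2dt<\infty$ and with $p_t$ Gaussian-bounded for almost every $t$. The *standard protocol* uses $p_0=\gamma$ and $X_t=(1-t)X_0+tX_1$ with independent endpoints. With $u_t(x)=\mathbb E[\dot X_t\mid X_t=x]$, define the risk, excess risk and approximation error by

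$$R(v)=\mathbb E\!\int_0^1\!|v_t(X_t)-\dot X_t|^2dt,\qquad \mathcal E(v)=R(v)-\inf_{\mathcal V}R,\qquad \mathcal A=\inf_{v\in\mathcal V}\int_0^1\!\|v_t-u_t\|_{p_t}^2dt.$$

A measure subscript indicates its $L^2$ norm or inner product. If $v$ is $L$-Lipschitz in space, the usual Grönwall bound is

$$W_2^2(q^v,p_1)\le e^{2L}\big(\mathcal E(v)+\mathcal A\big).\tag{1}$$

**Calibration.** We call $V$ *calibrated* for a source and a family of paths if, for each $K$, there is $C$ such that

$$W_2^2(q^v,q^w)\le C\,\mathcal E(v)\tag{2}$$

for all $v,w\in\mathcal V$ of norm at most $K$ and all paths in the family ending at $q^w$. Calibration makes every population minimizer correct for reachable targets. It remains meaningful when the infimum is not attained.

**Projections.** Let $\overline V$ consist of the fields that are limits of $V$ in $L^2(\gamma_\sigma)$ for every $\sigma$. In $L^2(p)$, let $\Pi_p$ project onto the closure of $V$, and let $P_p$ project onto the closure of $\nabla C_c^\infty$. For smooth positive $p$, truncation, cutoff and mollification show that the range of $P_p$ contains every square-integrable gradient.

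## 3 TWO KINDS OF CLASS WORK FOR EVERY SOURCE AND PATH

Call $V$ *universal* if $\nabla C_c^\infty\subset\overline V$. Call it *flat* if all its members are gradients and

$$F\circ T\in\overline V\qquad(F\in V,\ T\in\mathcal G).\tag{3}$$

**Theorem 1** (Universal or flat). *A linear space of admissible fields is calibrated for every source, with the family of all paths, if and only if it is universal or flat. One can take $C=e^{2K}$ in the universal case and $C=9e^{4K}$ in the flat case, for every dimension, source and path.*

In particular, a single field with nonzero curl forces a space with this guarantee to be universal.

**Proof mechanism.** In a flat class, every flow map is the gradient of a convex function. The class approximates the optimal displacement from the student's output to the target, and also its backpropagation through the student. Regression controls the residual in exactly these directions, so the rest of the residual does no harm.

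For necessity, we add small detours to a teacher's own trajectories. Calibration then forces $V$ to approximate $P_pZ$ for every $Z\in\mathfrak g$ and every source $p$. If some $Z$ has curl, oscillating perturbations of $p$ make these projections span all gradients. Appendix B gives the proof.

Coordinatewise fields and radial fields form flat spaces. A less immediate example acts on real symmetric $n\times n$ matrices with the Frobenius inner product. Let $V_{\rm spec}$ consist of the matrix functions $M\mapsto f(M)$, where $f:\mathbb R\to\mathbb R$ is admissible. Its flow maps are $M\mapsto\tau(M)$, with $\tau$ an increasing diffeomorphism of $\mathbb R$.

**Proposition 2** (Correct selection under misspecification). *The space $V_{\rm spec}$ is flat. For $n\ge2$, under the standard protocol, $\mathcal A>0$ whenever the teacher's map $\tau$ is not affine.*

Thus approximating the reference velocity is not necessary for a guarantee covering all reachable targets. Appendix C proves the proposition.

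## 4 THE STANDARD PROTOCOL LOSES A COMPUTABLE PART OF THE TARGET

The necessity proof above varies the source and bends the paths. We now fix the standard protocol and write $\Pi=\Pi_\gamma$ and $P=P_\gamma$.

Call $V$ *scalable* if it contains the identity field and is stable under $F\mapsto F(\lambda\,\cdot)$ for $\lambda>0$. It *has affine layers* if it also contains the constants, is stable under input translations, and contains every admissible locally uniform limit of its members.

**Theorem 3** (First-order endpoint error). *Let $V$ be scalable. Fix $Z=T^*F$ with $T\in\mathcal G$ and $F\in V$, and take the target $p^\varepsilon=(e^{\varepsilon Z})_\#\gamma$. There is $K_0$ such that, as $\varepsilon\downarrow0$:*

*(a) The target has a teacher of norm at most $K_0$. For every $\eta>0$ and all sufficiently small $\varepsilon$, some $v^\varepsilon\in\mathcal V$ has norm at most $K_0$ and $\mathcal E(v^\varepsilon)\le\eta^2\varepsilon^2$.*

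*(b) Every norm-bounded family with this excess-risk bound satisfies, for $f\in C_c^\infty$,*

$$\limsup_{\varepsilon\downarrow0}\left|\frac{\int f\,dp^\varepsilon-\int f\,dq^{v^\varepsilon}}{\varepsilon}-\langle\nabla f,(I-\Pi)PZ\rangle_\gamma\right|\le\sqrt2\,\eta\,\|\nabla f\|_\gamma.\tag{4}$$

*Consequently, calibration requires $\Pi PZ=PZ$ for every $Z\in\mathfrak g$.*

The interpolation replaces the teacher's direction $Z$ by its gradient part $PZ$. Regression then keeps only $\Pi PZ$. Appendix D justifies this description.

**Two architectures.** The response $\Pi P$ extends continuously to the closure of $\mathfrak g$. In the *causal* space, output $i$ may depend on $x_1,\dots,x_i$. The direction $Z=x_1\cdots x_{k-1}\,\partial_k$ has $PZ=\nabla(x_1\cdots x_k)/k$, so $\Pi PZ=Z/k$. To first order, CFM retains one $k$th of this interaction.

For shift-equivariant fields of radius $r\ge1$ on a cycle of length $d>3r$, the direction $Z_i=x_{i-r}x_{i+r}$ similarly gives $\Pi PZ=Z/3$. Both examples already have unlimited width.

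Gaussian targets admit a formula with no small parameter.

**Theorem 4** (Approximation error becomes entropy). *Let $V$ have affine layers and let the target be $N(0,\Sigma)$, $\Sigma\succ0$. The standard risk has a minimizer $v$, unique for almost every time. It is linear in $x$, and*

$$\frac12\log\frac{\det\operatorname{Cov}(q^v)}{\det\Sigma}=\int_0^1\frac{t}{1-t}\,\|v_t-u_t\|^2_{p_t}\,dt.\tag{5}$$

*The minimizer is therefore correct if and only if $\mathcal A=0$.*

*Proof.* Let $\mathfrak m=\{B:Bx\in V\}$. Rescaling about a point shows that all Jacobians of members of $V$ lie in $\mathfrak m$. Under a centered Gaussian, the projection of $F\in V$ onto linear fields is $(\mathbb E\,DF)x$, which belongs to $V$. Since $u_t=A_tx$ is linear, the minimizer is $v_t=B_tx$, with $B_t\in\mathfrak m$ continuous in $t$.

Put $S_t=(1-t)^2I+t^2\Sigma$. By Liouville's formula, the left side of (5) is

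$$\int_0^1\operatorname{tr}(B_t-A_t)\,dt=\int_0^1\langle S_t^{-1}x,\,v_t-u_t\rangle_{p_t}\,dt.$$

This is the instrument identity of Anonymous (2026, Theorem 4). Gaussian conditioning gives

$$S_t^{-1}x=(x-tu_t(x))/(1-t).\tag{6}$$

The residual $v_t-u_t$ is orthogonal to both $x$ and $v_t$. Substituting (6) proves (5). ∎

For example, the causal space reaches every nondegenerate Gaussian through a Cholesky factor. In dimension two, take unit variances and correlation $c$. Then $\int(B_t)_{11}dt=0$ and $(B_t)_{22}=\frac12\operatorname{tr}A_t$. The generated determinant is $\sqrt{1-c^2}$ instead of $1-c^2$.

## 5 WITH AFFINE LAYERS, CALIBRATION REQUIRES THE REFERENCE VELOCITY

Let $\mathbb R^d=E_0\oplus\dots\oplus E_m$ be an orthogonal decomposition, with components $x_j$. We allow $E_0=0$ or $m=0$. Let $J$ be a *Jordan algebra* on $E_0$: a linear space of symmetric matrices that contains the identity and is closed under squaring. We say that $V$ has *product type* if, for some such choice:

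- **(P1)** Each member of $V$ has the form $(Bx_0+b,\,F_1(x_1),\dots,F_m(x_m))$, where $BC+CB^\top$ and $B^\top C+CB$ lie in $J$ for all $C\in J$.
- **(P2)** The space $\overline V$ contains $Cx_0+c$ for all $C\in J$ and $c\in E_0$. It also contains $\nabla f(x_j)$ for all $f\in C_c^\infty(E_j)$ and $j\ge1$.

**Theorem 5** (Classification under the standard protocol). *Let $V$ have affine layers and let the source be $\gamma$. The following are equivalent.*

*(a) $V$ is calibrated for the standard protocol.*

*(b) Under that protocol, $\mathcal A=0$ for every reachable target.*

*(c) $V$ has product type.*

*(d) For every path to a reachable target, each $L$-Lipschitz $v\in\mathcal V$ satisfies $W_2^2(q^v,p_1)\le e^{2L}\mathcal E(v)$.*

*If these conditions fail, there is $K_0$ with the following property. For every $K$, some target has a teacher of norm at most $K_0$, yet an incorrect generator of norm at most $K_0$ has strictly smaller standard risk than every correct generator of norm at most $K$.*

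**Why these blocks appear.** The Taylor terms of $\mathfrak g$ form a graded Lie algebra. Theorem 3 makes it stable under taking gradient parts. Any nonlinearity then produces the gradient of a cubic ridge function, and this generates every polynomial field on an invariant subspace. On the remaining affine block, Theorem 4 forces closure under squaring. Appendix E supplies the details.

Two consequences are immediate for spaces with affine layers. Suppose $V$ contains a non-affine field and its Jacobians preserve no proper orthogonal splitting. Then it is calibrated exactly when it is universal.

Next, let $V$ contain exactly the admissible fields whose output $i$ depends on a prescribed coordinate set $N(i)\ni i$. It is calibrated exactly when the distinct sets $N(i)$ partition the coordinates. Because the class is free in time, positive time weights do not change its minimizers.

## 6 DISCUSSION

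Within linear classes, reachability has a precise role. Under the standard protocol with affine layers, it gives the guarantee (2) only where velocity realizability already does. Flat classes can do more: they give it for every allowed source and path despite a nonzero approximation error.

Several ingredients have antecedents. Families of optimal maps closed under composition appear in barycenter theory (Boissard et al., 2015), and Jordan algebras appear in linear covariance models (Jensen, 1988). Our oscillating sources use the calculation behind small-amplitude homogenization (Tartar, 1990). Passing to Taylor terms is classical for transitive Lie algebras (Singer & Sternberg, 1965). Cheng et al. (2023) derive controllability from affine invariance and nonlinearity.

The theorems do not cover nonlinear parameterizations at fixed width or parameters shared across time. For the standard protocol without affine layers, Theorems 1 and 3 give a sufficient condition and, for scalable spaces, a necessary one. We do not have a complete list in that setting.

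## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## A BASIC ESTIMATES

Set $\kappa_t=\|\Pi_{p_t}(u_t-v_t)\|_{p_t}$. Then

$$\mathcal E(v)=\int_0^1\kappa_t^2\,dt,\qquad|\langle Y,u_t-v_t\rangle_{p_t}|\le\kappa_t\|Y\|_{p_t}\quad(Y\in\overline V,\ \text{a.e. }t).\tag{7}$$

For the equality, $V$ is separable in the norm $\sup_x|F(x)|/(1+|x|^2)$. At each time, choose the first nearly optimal member of a dense sequence. Truncating to finitely many indices gives members of $\mathcal V$ that approach the integrated pointwise infimum. The inequality holds because $p_t$ is Gaussian-bounded.

Let $T_{t,1}$ be the flow of $v$ from $t$ to $1$. For smooth $\phi$ whose gradient has at most linear growth, put $\phi_t=\phi\circ T_{t,1}$. The chain rule along $X_t$ gives

$$\frac{d}{dt}\int\phi_t\,dp_t=\langle\nabla\phi_t,u_t-v_t\rangle_{p_t},\qquad\int\phi_0\,dp_0=\int\phi\,dq^v.\tag{8}$$

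**Lemma 6.** *Let a narrowly continuous curve $\nu_t$ of laws with finite second moments solve the continuity equation with velocity $v+z$. Assume that $v$ is $L$-Lipschitz in space, $v_t(0)$ is bounded, and $z\in L^2(dt\,d\nu_t)$. Suppose $|\langle\nabla f,z_t\rangle_{\nu_t}|\le\beta_t\|\nabla f\|_{\nu_t}$ for almost every $t$ and all $f\in C_c^\infty$. Then*

$$W_2^2\big(\nu_1,(T_{0,1})_\#\nu_0\big)\le e^{2L}\int_0^1\beta_t^2\,dt.$$

*Proof.* Project $z$ onto the closure of the spatial gradients of space-time test functions. This preserves the continuity equation and gives $\int\|z_t\|_{\nu_t}^2dt\le\int\beta_t^2dt$. The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) says that a narrowly continuous solution with square-integrable velocity is the family of marginals of a random integral curve $Y_t$. Grönwall's inequality gives $|Y_1-T_{0,1}(Y_0)|\le e^L\int|z_t(Y_t)|dt$. Square and take expectations. ∎

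## B THE UNIVERSAL–FLAT DICHOTOMY

The space $\overline V$ is the closure of $V$ in the Fréchet space $\bigcap_\sigma L^2(\gamma_\sigma)$. Composition with a member of $\mathcal G$ is continuous on this space, as is multiplication by a bounded matrix function. Call a bounded matrix function $M$ a *multiplier* if $M\overline V\subset\overline V$. Products, bounded integrals and uniform limits of multipliers are multipliers.

### B.1 Sufficiency

For universal $V$, apply (7) and Lemma 6 with $\nu_t=p_t$.

Let $V$ be flat. Then $\overline V$ is stable under composition with $\mathcal G$. Differentiating $F\circ e^{sH}$ at $s=0$, for $F,H\in V$, shows that $DF$ is a multiplier. Hence so is $DF\circ T$.

If $T_t$ is the flow of $v\in\mathcal V$, the equation $\partial_tDT_t=(Dv_t\circ T_t)DT_t$ and its Picard series make $DT_t$ a multiplier. Moreover,

$$T_t-\mathrm{id}=\int_0^tv_s\circ T_s\,ds\in\overline V.$$

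Limits of gradients are gradients, so $DT_t$ is symmetric. It starts at $I$ and stays invertible, so it is positive definite.

Now let $\|v\|,\|w\|\le K$. Let $S\in\mathcal G$ be the teacher's map composed with the inverse of the student's map. Then $S_\#q^v=q^w$ and $0\prec DS\preceq e^{2K}I$. Write $S-\mathrm{id}=\nabla h$, and set

$$W=\|\nabla h\|_{q^v}\ge W_2(q^v,q^w),\qquad E=\int_0^1\kappa_t\,dt\le\mathcal E(v)^{1/2}.$$

Since $\nabla^2h\succeq-I$, Taylor's formula gives $h(x+\nabla h(x))-h(x)\ge\frac12|\nabla h(x)|^2$. Therefore

$$\int h\,dq^w-\int h\,dq^v\ge W^2/2.\tag{9}$$

Put $h_t=h\circ T_{t,1}$ and $g_t=|\nabla h|^2\circ T_{t,1}$. The preceding closure properties put $\nabla h_t$ and $\nabla g_t$ in $\overline V$. They satisfy

$$|\nabla h_t|\le e^K\sqrt{g_t},\qquad|\nabla g_t|\le2e^{3K}\sqrt{g_t}.$$

By (7) and (8), $a(t)=\int g_t\,dp_t$ obeys $a(0)=W^2$ and $a'\le2e^{3K}\kappa_t\sqrt a$. Thus $\sqrt{a(t)}\le W+e^{3K}E$. Applying (7) and (8) to $h$ and using (9),

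$$W^2/2\le e^KE\,(W+e^{3K}E).$$

Solving this quadratic inequality gives $W\le3e^{2K}E$.

### B.2 What calibration forces

Fix a source $p$ and $T\in\mathcal G$, and put $p'=T_\#p$. Take smooth compactly supported fields $Y,k$ with $\operatorname{div}(pk)=0$. Run the following three legs, each with $s\in[0,1]$ and each lasting one third of the time:

$$e^{s\varepsilon Y}e^{s\varepsilon k}X_0,\qquad T_se^{\varepsilon Y}e^{\varepsilon k}X_0,\qquad Te^{(1-s)\varepsilon Y}e^{\varepsilon k}X_0.$$

Here $T_s$ is a flow of the class ending at $T$. The path ends at the reachable law $p'$.

On the first leg, the density is within a factor $1+O(\varepsilon)$ of $p$, and the $s$-velocity is $\varepsilon(Y+k)+O(\varepsilon^2)$. On the last leg, the density is within such a factor of $p'$, and the $s$-velocity is $-\varepsilon T_*Y$.

Choose $F_1,F_3\in V$ within $\eta$ of $\Pi_p(Y+k)$ and $-\Pi_{p'}T_*Y$, in the respective norms. Let the student follow $\varepsilon F_1$, then the flow $T_s$, then $\varepsilon F_3$. For small $\varepsilon$, its norm has a bound independent of $\eta$. Its excess risk is at most $(6\eta^2+o(1))\varepsilon^2$, since the middle leg contributes nothing. For $f\in C_c^\infty$,

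$$\int f\,dq^v-\int f\,dp'=\varepsilon\big(\langle\nabla(f\circ T),F_1\rangle_p+\langle\nabla f,F_3\rangle_{p'}\big)+o(\varepsilon).$$

The left side is at most $\operatorname{Lip}(f)\,W_2(q^v,p')$ in absolute value. Apply (2), and let first $\varepsilon$ and then $\eta$ tend to zero:

$$\langle\nabla(f\circ T),\Pi_p(Y+k)\rangle_p=\langle\nabla f,\Pi_{p'}T_*Y\rangle_{p'}.\tag{10}$$

Take $Y=0$ and $T=\mathrm{id}$. Then $\Pi_p\nabla f$ annihilates every divergence-free test field $pk$, so it is a gradient. Hence $\Pi_p$ commutes with $P_p$. Taking instead $k=0$ gives

$$\Pi_p\nabla(f\circ T)=DT^\top(\Pi_{p'}\nabla f)\circ T.\tag{11}$$

Pair (11) with $Z=T^*F$, where $F\in V$:

$$\langle Z,\Pi_p\nabla(f\circ T)\rangle_p=\langle F,\nabla f\rangle_{p'}=\langle Z,\nabla(f\circ T)\rangle_p.$$

Thus $P_p\Pi_pZ=P_pZ$. Since the projections commute,

$$\Pi_pP_pZ=P_pZ\qquad(Z\in\mathfrak g,\ \text{every source }p).\tag{12}$$

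### B.3 A field with curl forces universality

If $\mathfrak g$ contains a field that is not a gradient, then $d\ge2$. Equation (12) and the next lemma, applied for every $\sigma$, make $V$ universal.

**Lemma 7.** *Let $d\ge2$, and let $Z\in L^2(\gamma_\sigma)$ be smooth and not a gradient. Let $p$ range over the sources proportional to $\gamma_\sigma$ outside a compact set. The closed span $\mathcal W$ of the fields $P_pZ$ contains $\nabla C_c^\infty$.*

*Proof.* All the norms involved are equivalent. Fix $p$, write $P=P_p$, and put $k=Z-PZ$. This field is smooth by elliptic regularity. The open set $U_p=\{k\ne0\}$ is nonempty.

*Step 1: fields supported in $U_p$.* For $\zeta\in C_c^\infty$, put $g(s)=P_{(1+s\zeta)p}Z-PZ$. Normalizing the density does not change the projection. The normal equations give

$$g(s)=sP\big(\zeta(k-g(s))\big)=sP(\zeta k)-s^2P\big(\zeta P(\zeta k)\big)+O(s^3).\tag{13}$$

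Hence $P(\zeta P(\zeta k))\in\mathcal W$.

Choose $\zeta=\chi\cos(\lambda\omega\cdot x)$, with $\chi\in C_c^\infty$ and $|\omega|=1$. Split $k=(\omega\cdot k)\omega+k^\perp$ and put $b=p\chi k^\perp$. Up to $O(\lambda^{-1})$ in $L^2$, the two parts of $\zeta k$ are

$$\nabla\big[\lambda^{-1}\chi\,(\omega\cdot k)\sin(\lambda\omega\cdot x)\big],\qquad p^{-1}\operatorname{div}\big[\lambda^{-1}\sin(\lambda\omega\cdot x)(b\omega^\top-\omega b^\top)\big].$$

The projection $P$ fixes the first field. It annihilates the second because the matrix is antisymmetric. As $\lambda\to\infty$, it follows that

$$\zeta P(\zeta k)\rightharpoonup\tfrac12\chi^2(\omega\cdot k)\omega\quad\text{weakly in }L^2.\tag{14}$$

These limits span all test fields supported in $U_p$. Indeed, near each point choose a basis of unit vectors $\omega$ with $\omega\cdot k\ne0$, and write each coefficient as a difference of squares of test functions. Therefore $\nabla C_c^\infty(U_p)\subset\mathcal W$.

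*Step 2: the sets $U_p$ cover $\mathbb R^d$.* Suppose $y$ lies in none of them. Then $(P_pZ)(y)=Z(y)$ for every $p$. Take $p=\gamma_\sigma$, and let $\Lambda(Y)$ be the first coordinate of $(PY)(y)$. By interior regularity, $\Lambda$ is $L^2$-continuous on fields supported in any fixed compact set avoiding $y$. So on those fields $\Lambda=\langle H,\cdot\rangle_p$, for some $H\in L^2_{\rm loc}(\mathbb R^d\setminus\{y\})$.

Take $\zeta$ supported in $U_p$. Since $g(s)(y)=0$, equation (13) gives $\Lambda(\zeta P(\zeta k))=0$. By (14), $H=0$ on $U_p$.

Away from $y$, the functional $\Lambda$ annihilates gradients of test functions and test fields $Y$ with $\operatorname{div}(pY)=0$. Hence $H$ is locally the gradient of a solution of $\operatorname{div}(p\nabla\phi)=0$. This equation has analytic coefficients, so $H$ is analytic. The punctured space is connected, and therefore $H=0$.

The function $\phi(x)=\int_0^{x_1}e^{s^2/(2\sigma^2)}ds$ solves the same equation. Choose $f\in C_c^\infty$ equal to $\phi$ near $y$. By the Poincaré lemma, $p\nabla\phi$ is the divergence of an antisymmetric matrix field. Cutting off that matrix gives a test field $k'$ with $\operatorname{div}(pk')=0$ and $k'=\nabla\phi$ near $y$. Then $Y=\nabla f-k'$ vanishes near $y$, but $\Lambda(Y)=\partial_1\phi(y)\ne0$. This is a contradiction.

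A partition of unity subordinate to the sets $U_p$ completes the proof. ∎

### B.4 The remaining case is flat

Suppose every field in $\mathfrak g$ is a gradient. Equation (12), with $p=\gamma_\sigma$, gives $\mathfrak g\subset\overline V$. Thus $\overline V$ is stable under the pullbacks $T^*$. Approximating $F\in V$ by test gradients in (11) also gives $DT^\top F\circ T\in\overline V$.

Differentiate both inclusions along $T=e^{sH}$, where $H\in V$. Since $DH$ is symmetric, both $DF\,H-DH\,F$ and $DF\,H+DH\,F$ lie in $\overline V$. So $DH$ is a multiplier.

For a flow $T_t$ of $v\in\mathcal V$, put $M_t=(DT_t)^{-1}(Dv_t\circ T_t)DT_t$. This is a multiplier because $M_tY=T_t^*(Dv_t\,T_{t*}Y)$. The equation $\partial_tDT_t=DT_tM_t$ then makes $DT_t$ a multiplier. Finally, $F\circ T=DT\,T^*F\in\overline V$, which is (3). This proves Theorem 1.

## C MATRIX FUNCTIONS

The field $f(M)$ is the gradient of $\operatorname{tr}\Phi(M)$, where $\Phi'=f$. Its derivatives are given by divided differences of $f$, so it is admissible. Composing it with a flow map gives $(f\circ\tau)(M)$. Thus $V_{\rm spec}$ is flat.

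Suppose $\mathcal A=0$ under the standard protocol. The $L^2(p_t)$ norm of $f(M)$ is a constant times the norm of $f$ under the mean eigenvalue distribution. The closure of $V_{\rm spec}$ therefore consists of measurable matrix functions.

Since $\nabla\log p_t=(tu_t-x)/(1-t)$, the score is a matrix function for almost every $t$. Hence $\log p_t$ is a sum of functions of single eigenvalues. The densities converge pointwise as $t\uparrow1$, so $\log p_1$ has the same property.

Put $s=\tau^{-1}$. The change-of-variables formula gives

$$\log p_1=\text{const}+\sum_i\Big(\log s'(\lambda_i)-\frac{s(\lambda_i)^2}{2}\Big)+\sum_{i<j}\log\frac{s(\lambda_i)-s(\lambda_j)}{\lambda_i-\lambda_j}.$$

Its mixed derivative must vanish, so

$$\frac{s'(a)s'(b)}{(s(a)-s(b))^2}=\frac1{(a-b)^2}\qquad(a\ne b).$$

Integrating in $a$ shows that $s$ is fractional linear. A fractional linear diffeomorphism of $\mathbb R$ is affine. This proves Proposition 2.

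## D THE FIRST-ORDER ERROR

The identity $e^{\varepsilon Z}=T^{-1}e^{\varepsilon F}T$ supplies teachers of bounded norm. Write $\delta Y=x\cdot Y-\operatorname{div}Y$ and $N=\delta\nabla$. Then $P=\nabla N^{-1}\delta$, and $N$ multiplies Hermite polynomials by their degree.

**Normalization.** Put $r(t)^2=(1-t)^2+t^2\in[\frac12,1]$ and $\rho(t)=t/r(t)$. Replace $X_t$ by $X_t/r(t)$, and replace $v_t(x)$ by $(v_t(rx)-r'x)/r$. Scalability makes this a bijection of $\mathcal V$ that preserves norm-bounded sets. Endpoints are unchanged, and squared velocity errors acquire the weight $r^2$. We use these coordinates below.

Let $h=\delta Z$ and $g_\varepsilon=dp^\varepsilon/d\gamma$. Then $\log g_\varepsilon=\int_0^\varepsilon h\circ e^{-sZ}ds$. The function $h$ has at most quadratic growth and its gradient has polynomial growth. The maps $e^{-sZ}$ are uniformly bi-Lipschitz for $s\in[0,1]$.

Let $M_\rho g(x)=\mathbb E\,g(\rho x+\sqrt{1-\rho^2}\,\xi)$, where $\xi\sim\gamma$. Gaussian conditioning gives

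$$p_t^\varepsilon=(M_\rho g_\varepsilon)\,\gamma,\qquad u_t^\varepsilon=\rho'\,\frac{M_\rho\nabla g_\varepsilon}{M_\rho g_\varepsilon}.$$

For small $\varepsilon$, uniformly in $t$,

$$|\log M_\rho g_\varepsilon|\le C\varepsilon(1+|x|^2),\qquad|u_t^\varepsilon|\le C\varepsilon(1+|x|)^Ce^{C\varepsilon|x|^2}.\tag{15}$$

Also $u_t^\varepsilon/\varepsilon\to U_t:=\rho'M_\rho\nabla h$ locally uniformly. Expanding in Hermite polynomials gives $\int_0^1U_t\,dt=\nabla N^{-1}h=PZ$.

**Risk.** By (15), $p_t^\varepsilon\ge(1-o(1))\gamma_{\sigma_\varepsilon}$ for some $\sigma_\varepsilon\to1$. For any $v\in\mathcal V$, put $z_t=(u_t^\varepsilon-v_t)/\varepsilon$ and $\hat z_t=z_t(\sigma_\varepsilon\,\cdot)$. Scalability makes $(I-\Pi)\hat z$ independent of $v$. By dominated convergence, it tends to $(I-\Pi)U$ in $L^2(dt\,d\gamma)$.

Set $\mathcal A_0=\int r^2\|(I-\Pi)U_t\|_\gamma^2dt$. Uniformly in $v$,

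$$\varepsilon^{-2}\big(\mathcal E(v)+\mathcal A\big)\ge(1-o(1))\Big(\mathcal A_0+\int r^2\|\Pi\hat z_t\|_\gamma^2dt\Big)-o(1).\tag{16}$$

For $v=\varepsilon y$, with $y\in\mathcal V$ fixed, the left side tends to $\mathcal A_0+\int r^2\|y_t-\Pi U_t\|_\gamma^2dt$. The last integral can be made arbitrarily small. Therefore $\varepsilon^{-2}\mathcal A\to\mathcal A_0$, and the fields $\varepsilon y$ prove (a).

For any family in (b), inequality (16) now gives

$$\limsup_{\varepsilon\downarrow0}\int_0^1\|\Pi\hat z_t\|_\gamma^2\,dt\le2\eta^2.\tag{17}$$

**Endpoint.** For this family, $z$ is bounded in $L^2(dt\,dx)$ on each ball. Thus $v^\varepsilon\to0$ there in $L^2$. Interpolation with the uniform $C^2$ bound gives $\int\|v_t^\varepsilon\|_{C^1(B)}dt\to0$ for every ball $B$.

The fields $\nabla(f\circ T_{t,1})$ therefore converge uniformly to $\nabla f$, with supports in one fixed ball. By (8), (15) and a change of variables,

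$$\varepsilon^{-1}\Big(\int f\,dp^\varepsilon-\int f\,dq^{v^\varepsilon}\Big)=\int_0^1\langle\nabla f,\hat z_t\rangle_\gamma\,dt+o(1).$$

Split $\hat z$ with $\Pi$ and use (17). This proves (4), and the argument applies along any sequence $\varepsilon\downarrow0$.

Finally, suppose $(I-\Pi)PZ\ne0$. Its pairing with the gradient $PZ$ is positive, so its pairing with some test gradient $\nabla f$ is positive. For all small $\eta$, the fields in (a) then have $W_2$ error at least $c\varepsilon$, with $c>0$ independent of $\eta$. Their excess risk is at most $\eta^2\varepsilon^2$, so (2) fails. This proves Theorem 3.

## E CLASSIFICATION WITH AFFINE LAYERS

We derive product type from two conditions:

- **(G)** $\Pi PZ=PZ$ for all $Z\in\mathfrak g$.
- **(N)** The minimizer is correct for every reachable centered Gaussian target.

Calibration implies both, by Theorems 3 and 4. Unless stated otherwise, closures in E.1 and E.2 are taken in $L^2(\gamma)$. We use the bracket $[Y,Z]=DZ\,Y-DY\,Z$, which satisfies

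$$x\cdot[Y,Z]=Y\cdot\nabla(x\cdot Z)-Z\cdot\nabla(x\cdot Y).\tag{18}$$

### E.1 The algebra of Taylor terms

Let $\mathfrak p_k$ be the space of degree-$k$ Taylor terms at zero of members of $\mathfrak g$, and let $\mathfrak p=\bigoplus_k\mathfrak p_k$. The space $\mathfrak g$ is invariant under translations and dilations. Thus Taylor terms at every point lie in $\mathfrak p$. Combining dilates isolates any one degree within a finite jet.

If $Z=T^*F$, then $(e^{sZ})^*$ preserves $\mathfrak g$. Differentiating finite jets at $s=0$ shows that $\mathfrak p$ is a Lie algebra. It contains the constants, so it is stable under differentiation.

Members of $\mathfrak g$ have polynomially bounded derivatives. Finite differences of $Z(\lambda x)$ as $\lambda\downarrow0$ therefore put $\mathfrak p$ in the closure of $\mathfrak g$. Conversely, the $k$th Hermite component of $Z\in\mathfrak g$ is

$$\frac1{k!}\,e^{-\Delta/2}\big(\mathbb E\,D^kZ(\xi)[x,\dots,x]\big),\qquad\xi\sim\gamma,$$

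which lies in $\mathfrak p$. So $\mathfrak p$ is exactly the set of polynomials in the closure of $\mathfrak g$.

By (G), $P$ maps $\mathfrak p$ into the closure of $V$, and hence into $\mathfrak p$. For $Z\in\mathfrak p_k$, the degree-$k$ term of $PZ$ is $\nabla(x\cdot Z)/(k+1)$. Therefore

$$\nabla(x\cdot Z)\in\mathfrak p\qquad(Z\in\mathfrak p).\tag{19}$$

Every homogeneous gradient in $\mathfrak p$ lies in the closure of $V$. By rescaling, it lies in $\overline V$.

Let $\mathfrak l=\{A:Ax\in\mathfrak p\}$. This Lie algebra contains $I$ and every Jacobian of a member of $\mathfrak g$ or $\mathfrak p$. By (19), it is stable under transposition.

### E.2 Every nonlinearity lies in a universal block

Call a nonzero $\mathfrak l$-invariant subspace $E$ *full* if $\mathfrak p$ contains every polynomial field that takes values in $E$ and depends only on $x_E$.

Distinct full subspaces are orthogonal. Indeed, the projection of one onto the other lies in their intersection. That intersection is invariant under all linear maps of either space, so it is zero.

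Let $E_1,\dots,E_m$ be the full subspaces, and let $E_0$ be the orthogonal complement of their sum. All Jacobians are block diagonal, so all fields split over these blocks. Let $\mathfrak p^0\subset\mathfrak p$ be the part belonging to $E_0$.

We claim that $\mathfrak p^0$ is affine. Otherwise differentiation gives a nonzero homogeneous quadratic member, from which we construct a full subspace of $E_0$.

*Step 1: a cubic potential.* Suppose $x\cdot Z=0$ for every homogeneous quadratic $Z\in\mathfrak p^0$. For $a\in E_0$, differentiation gives $x\cdot\partial_aZ=-a\cdot Z$. By (19), $Sx:=\nabla(a\cdot Z)$ belongs to $\mathfrak p^0$. The bracket $[Sx,Z]$ is quadratic, so (18) gives

$$0=x\cdot[Sx,Z]=-2Z\cdot Sx=-2\,a\cdot DZ\,Z.$$

Thus $DZ\,Z=0$, and $0=Z\cdot\nabla(x\cdot Z)=|Z|^2$. This contradicts the existence of a nonzero quadratic member. By (19), the space

$$\mathcal C=\{\text{homogeneous cubics }c\text{ on }E_0:\nabla c\in\mathfrak p\}$$

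is therefore nonzero.

*Step 2: a ridge potential.* For symmetric $A\in\mathfrak l$ and $c\in\mathcal C$, equation (18) gives $x\cdot[Ax,\nabla c]=Ax\cdot\nabla c$. By (19), $\mathcal C$ is invariant under $c\mapsto c\circ e^{sA}$.

Normalize a nonzero $c\in\mathcal C$ to have maximum one on the unit sphere, attained at $\omega$. The matrix $A=\nabla^2c(\omega)$ lies in $\mathfrak l$ and satisfies $A\omega=6\omega$. The second-order condition at the maximum gives $A\preceq3I$ on $\omega^\perp$. Hence

$$e^{-18s}c(e^{sA}x)\longrightarrow(\omega\cdot x)^3\qquad(s\to\infty).$$

So $(\omega\cdot x)^2\omega\in\mathfrak p$ and $Q=\omega\omega^\top\in\mathfrak l$.

*Step 3: all linear fields on a subspace.* Put $E=\mathfrak l\omega\subset E_0$. Splitting $A\in\mathfrak l$ into eigenvectors of $[Q,\cdot]$ shows that $(I-Q)AQ\in\mathfrak l$. Thus $a\omega^\top\in\mathfrak l$ for every $a\in E$. For $a,b\in E$ and $A\in\mathfrak l$,

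$$[a\omega^\top,\omega b^\top]=ab^\top-(a\cdot b)Q,\qquad[A,a\omega^\top]\,\omega=Aa-(\omega\cdot A\omega)a,$$

where the brackets are matrix commutators. The first identity puts every linear map of $E$ in $\mathfrak l$. The second shows that $E$ is invariant. In particular, rotations of $E$ preserve $\mathfrak p$.

*Step 4: all degrees.* Write $s=\omega\cdot x$, so that $s^2\partial_s\in\mathfrak p$. We show that $s^3\partial_s\in\mathfrak p$.

If $\dim E\ge2$, let $y$ be an orthogonal coordinate on $E$. Brackets with linear fields, together with rotations, put $s^2\partial_y$, $sy\,\partial_s$ and $y^2\partial_y$ in $\mathfrak p$. Then

$$s^3\partial_s=[s^2\partial_y,\,sy\,\partial_s]+[s^2\partial_y,\,y^2\partial_y].$$

If $\dim E=1$, suppose the $E$-components of $\mathfrak p$ all have degree at most two. The $E$-component of each $F\in V$ then has zero third derivative everywhere. Its first derivative is bounded, so it is affine. The flows, and hence all members of $\mathfrak g$, are then affine on $E$. This contradicts $s^2\partial_s\in\mathfrak p$. So some homogeneous member has $E$-component $s^k\partial_s$ with $k\ge3$. A bracket with $s\partial_s$ isolates this component, and differentiation gives $s^3\partial_s$.

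Now $[s^2\partial_s,s^k\partial_s]=(k-2)s^{k+1}\partial_s$ supplies every degree. Brackets with $a\omega^\top x$ supply $s^ka$ for all $a\in E$. Rotations replace $s$ by any unit linear form on $E$, and powers of linear forms span the polynomials. Thus $E\subset E_0$ is full, a contradiction. The claim follows.

### E.3 The affine block

All members of $V$ are now affine on $E_0$. Let $J$ consist of the symmetric members of $\mathfrak l$ supported on $E_0$. It contains the identity of $E_0$. Gradients in $\mathfrak p$ belong to $\overline V$, and Hermite expansion on each $E_j$ then gives (P2).

Let $C\in J$. Projecting an approximation of $Cx$ onto linear fields, as in Theorem 4, shows that $C\in\mathfrak m$. So $N(0,e^{2C})$ is reachable. Condition (N) and equation (5) give $A_t\in\mathfrak m$. By (6),

$$\big((1-t)^2I+t^2e^{2C}\big)^{-1}\in\mathfrak m\qquad(0<t<1).$$

These resolvents span all functions of $C$. Hence $C^2\in\mathfrak m\subset\mathfrak l$, and $J$ is a Jordan algebra.

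If $B\in\mathfrak l$ is supported on $E_0$, its symmetric part lies in $J$. Commutators of its skew part with $J$ also lie in $J$. This proves (P1), and so (a) implies (c).

### E.4 Product type is sufficient

By (P1), a reachable law is the product of a Gaussian on $E_0$, with covariance in $J$, and laws on the other blocks. Its standard path is also a product. The reference velocity is affine on $E_0$, with a matrix that is a function of this covariance and hence lies in $J$. On every other block it is a gradient. By (P2), $\mathcal A=0$. So (c) implies (b), and (b) implies (a) by (1).

To prove (d), take any path to a reachable target. Let $\kappa_{j,t}$ be the $L^2(p_t)$ norm of the projection of $u_t-v_t$ onto the closed span of the block-$j$ fields in (P2). These subspaces are orthogonal, so $\sum_j\kappa_{j,t}^2\le\kappa_t^2$. For $j\ge1$, Lemma 6 applies to the $E_j$-marginal with $\beta_t=\kappa_{j,t}$.

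On $E_0$, let $m_t$ and $\Sigma_t$ be the mean and covariance of the path. Write the student's field as $B_tx_0+b_t$ and the projected residual as $z_t=C_t(x_0-m_t)+c_t$. Let $\widehat\Sigma_t$ be the Frobenius projection of $\Sigma_t$ onto $J$. Its spectral projections lie in $J$ and pair nonnegatively with $\Sigma_t$, so $\widehat\Sigma_t\succeq0$.

With $G_t=B_t+C_t$, the normal equations give

$$m_t'=B_tm_t+b_t+c_t,\qquad\frac d{dt}\operatorname{tr}(C\Sigma_t)=\operatorname{tr}\big((CG_t+G_t^\top C)\Sigma_t\big)\quad(C\in J).$$

By (P1) and closure of $J$ under squaring, this implies $\widehat\Sigma_t'=G_t\widehat\Sigma_t+\widehat\Sigma_tG_t^\top$. So $N(m_t,\widehat\Sigma_t)$ is transported by the student's field plus $z_t$. It starts and ends at the correct $E_0$-marginals. Since $C_t^2\in J$, the norm of $z_t$ under this Gaussian equals $\kappa_{0,t}$. Lemma 6 applies again.

Both endpoint laws are products, so the squared distances on the blocks add. Summing gives (d), which implies (a).

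### E.5 Excluding the correct generators

If $V$ does not have product type, then (G) or (N) fails. If (N) fails, the unique minimizer for some reachable Gaussian target is incorrect. It has smaller risk than every correct generator.

If (G) fails, take $Z$, $f$ and a small $\eta$ as at the end of Appendix D. Fix $K\ge K_0$. By (4), for all sufficiently small $\varepsilon$, no correct generator of norm at most $K$ has excess risk at most $\eta^2\varepsilon^2$. The field in Theorem 3(a) meets this excess-risk bound and has norm at most $K_0$. It is therefore incorrect and has strictly smaller risk than all those correct generators. This completes the proof of Theorem 5. ∎
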